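# The worst-case cost of limiting consecutive charging stops on a fixed electric vehicle route

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many models and heuristics for electric vehicle routing allow at most one charging stop, or at most $k$, between two successive customers. We study the worst-case cost of this restriction on a fixed route that remains feasible under it. We assume that energy consumption is a symmetric metric and that driving time is proportional to it. Charging functions are concave and piecewise linear, with rates between those of a slowest and a fastest technology. We prove that the restriction multiplies the minimum route duration by at most an explicit factor $\rho_k$, up to an additive constant. Long routes on planar networks attain this factor asymptotically when $k\le 2$, and for every $k$ when there is a single technology. For a single linear technology, we also find the exact asymptotic ratio for routes that are feasible with $m\le k$ stops between successive customers. For $m=1$ it equals $3$, $5/3$, $3/2$ and $1$ when $k=1,2,3,4$. In this linear case, $2m+2$ stops always suffice for optimality, and $2m+1$ do not.

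# 1 Introduction

The limited range of an electric vehicle (EV) forces it to visit charging stations (CSs) along its route. Algorithms for electric vehicle routing problems must therefore repeatedly decide where, and for how long, to charge along a given sequence of customers. This subproblem is the fixed route vehicle charging problem (FRVCP).

It is often simplified by limiting the number of CSs visited between two successive customers. We write FRVCP-$k$ when the limit is $k$. Hiermann et al. (2016) used a limit of one with linear charging, and Montoya et al. (2017) used it in their fixed-route formulation for nonlinear charging. For the green vehicle routing problem, Koç and Karaoglan (2016) allowed one visit, and Bruglieri et al. (2019) gave formulations allowing one and two visits. The recent heuristic of Qin et al. (2026) allows two.

Andelmin and Bartolini (2017) showed by an example that a limit of one can exclude optimal solutions. Froger et al. (2019) developed exact algorithms without any limit and measured the difference. On a pool of 29,443 routes, the largest deviation between the FRVCP-1 and the FRVCP was 7.68%. Removing the limit also improved 23 of 120 best known solutions. Uroić and Đurasević (2026) made a further experimental comparison within permutation decoders. To our knowledge, no worst-case bound has been established. The question is similar to the one that Archetti et al. (2006) answered for split deliveries: how much can be saved by lifting a common modeling restriction?

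We make two contributions. Both concern a fixed route that is feasible under the limit, with symmetric metric energy consumption and proportional driving time.

First, we bound the ratio between the optimal values of the FRVCP-$k$ and the FRVCP, up to an additive constant. The bound $\rho_k$ is an explicit function of the slowest and the fastest charging curves. We construct instances showing that $\rho_k$ is the exact asymptotic ratio for $k\le2$, whatever these curves are, and for all $k$ when they coincide. For $k=1$ the instances can be Euclidean. For $k\ge3$ with several technologies, our upper and lower bounds differ by a factor $(k+2)/k$.

Second, we settle the case of a single linear technology, which includes distance minimization. Here the asymptotic saving from removing the limit of one stop is at most two thirds of the route duration, and this is tight. If a route is feasible with one stop between successive customers, then four stops are always enough for optimality, whereas three are not.

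Section 2 defines the problem. Section 3 gives the upper bound and Section 4 the lower bounds. Section 5 treats the linear case. Section 6 evaluates the ratios and discusses the assumptions, and Section 7 concludes. Proofs and constructions are in the appendices.

# 2 The fixed route vehicle charging problem with limited stops

A route visits nodes $0,1,\dots,n$ in this order. Nodes $0$ and $n$ are the depot and the others are customers. *Leg* $i$ goes from node $i-1$ to node $i$. The battery capacity is scaled to 1, and the EV starts fully charged. Its state of charge (SoC) must stay in $[0,1]$.

Traveling between locations $u$ and $v$ takes energy $e_{uv}\ge0$ and time $t_{uv}$. Charging from SoC $q$ to $q'$ at CS $u$ takes time $T_u(q')-T_u(q)$, where $T_u$ is the inverse of the concave charging function. Thus $T_u$ is convex, nondecreasing and piecewise linear, with $T_u(0)=0$. We also allow $T_u\equiv0$, which gives distance minimization. Unless stated otherwise, we make three assumptions.

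- **(H1)** The energy $e$ is symmetric and satisfies the triangle inequality.
- **(H2)** There is a constant $\theta>0$ such that $t_{uv}=\theta e_{uv}$.
- **(H3)** There are a fastest technology $T^-$ and a slowest technology $T^+$, both of the above form, such that $T_u-T^-$ and $T^+-T_u$ are nondecreasing for every CS $u$.

A *plan* assigns to each leg a possibly empty sequence of CS visits, called *stops*. The stops divide the route into *trips*, and the *length* of a trip is its energy consumption. A plan is feasible if and only if every trip has length at most 1. A *$k$-plan* has at most $k$ stops on each leg, where $k\ge1$.

The *duration* of a feasible plan is its driving and charging time under the best charging amounts. Let $z_k$ be the optimal duration over $k$-plans, and $z^*$ the optimal duration over all plans. For fixed $k,\theta,T^-,T^+$, the *asymptotic ratio* of a class of instances is the infimum of the numbers $\rho$ such that $z_k-\rho z^*$ is bounded above on the class.

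Service times add the same constant to $z_k$ and $z^*$. A limit on route duration changes neither value as long as the FRVCP-$k$ is feasible. Our upper bounds therefore remain valid with these features, and we omit them. Our lower bounds use long routes without service times or a duration limit.

Define
$$f(x)=\theta x+T^+(x),\qquad c(x)=\theta x+T^-(x),\qquad \kappa=c'(0).$$
Both functions are convex and vanish at 0. Hence they are superadditive, $c(x)\ge\kappa x$, and $f(x)\le xf(1)$.

**Lemma 2.1.** *The duration $z$ of a feasible plan with trip lengths $\ell_1,\ell_2,\dots$ satisfies*
$$\sum_t c(\ell_t)-T^-(1)\le z\le\sum_t f(\ell_t).$$
*If all stops use $T^-$, the upper bound holds with $c$ in place of $f$. Any sequence of consecutive trips whose intermediate stops all use $T^+$ takes time at least $\sum f(\ell_t)-T^+(1)$, where the sum is over those trips.*

*Proof.* See Appendix A. ☐

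# 3 An upper bound for nonlinear charging functions

For $x,y\in[0,1]$ and $s\ge x+y$, let
$$E(x,y;s)=\frac{c(x)+c(y)}2+\kappa(s-x-y).$$
Let $P_k$ be the set of nonnegative vectors $g=(g_0,\dots,g_{k+1})$ with $g_{l-1}+g_l\le1$ for all $l$. Define
$$D(g)=\sum_{l=1}^{k+1}E(g_{l-1},g_l;1),\qquad
\rho_k=\max_{g\in P_k}\frac{(k+1)f(1)+\frac12\big(f(g_0)+f(g_{k+1})\big)}{D(g)}.\tag{1}$$
The maximum exists because $P_k$ is compact and $D(g)\ge(k+1)\kappa/2$.

We show that $z_k\le\rho_k(z^*+T^-(1))$. The proof starts from an arbitrary feasible plan $U$ (unrestricted) and an arbitrary feasible $k$-plan $R$ (restricted). We follow $U$ where possible and use $R$ elsewhere. To switch between them, the EV detours to a nearby CS, a device also used by Khuller et al. (2011) for tours with refueling. The difficulty is that these detours count towards the limit $k$.

## 3.1 Splicing two plans

Let $\lambda_1,\dots,\lambda_p$ be the trip lengths of $U$, and let $S(a,b)=\lambda_a+\dots+\lambda_b$. *Stop $t$* of $U$ separates trips $t$ and $t+1$. Let $\tau(i)$ be the trip of $U$ containing node $i$, so that $\tau(0)=1$ and $\tau(n)=p$. The stops of $U$ between nodes $i$ and $j$ are $\tau(i),\dots,\tau(j)-1$.

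**Definition 3.1.** *A splice divides the route into sections at some customers, called cuts. Each section $[i,j]$ has one of two types.*

- *An $R$-section retains all stops of $R$ between $i$ and $j$.*
- *A $U$-section retains a subset of the stops of $U$ between $i$ and $j$. These must divide trips $\tau(i),\dots,\tau(j)$ into groups of total length at most 1.*

*Each cut is assigned to one of its two adjacent legs. The load of a leg is its number of retained stops plus the number of cuts assigned to it.*

**Lemma 3.1.** *Given a splice, form a list containing the group lengths of all $U$-sections, and $\nu+1$ ones for each $R$-section with $\nu$ retained stops. There is a feasible plan whose trip lengths are bounded by distinct entries of this list, and whose number of stops on each leg is at most the load of that leg.*

*Proof.* See Appendix A. ☐

The *end trips* of a section $[i,j]$ are $\tau(i)$ and $\tau(j)$, and its *span* is $S(\tau(i),\tau(j))$. A $U$-section is *short* if its span is at most 1, and *long* otherwise. We give each section a *price*:

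- $f(s)$ for a short $U$-section of span $s$;
- $sf(1)$ for a long $U$-section of span $s$;
- $(k(j-i)+1)f(1)$ for an $R$-section $[i,j]$.

A splice is *admissible* if all loads are at most $k$ and every cut is assigned to a leg of a $U$-section. By Lemmas 2.1 and 3.1, $z_k$ is at most the total price of any admissible splice.

## 3.2 Structure of a minimal splice

A single $R$-section is an admissible splice. Among all admissible splices, choose one with the fewest legs in $R$-sections and, subject to this, the fewest cuts. We call it *minimal*. We may assume that its short sections retain no stops.

**Lemma 3.2.** *Let $[i,j]$ be an $R$-section of a minimal splice, and let $N=k(j-i)+1$. There are trips $\tau(i)=t_0<t_1<\dots<t_N=\tau(j)$ with $S(t_{l-1},t_l)>1$ for every $l$.*

*Proof.* See Appendix A. ☐

**Lemma 3.3.** *A minimal splice has the following properties.*

1. *A cut between two $U$-sections is assigned to a leg on which $U$ has no stop.*
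2. *If a short section is adjacent to another $U$-section, then $k=1$, its end trips are distinct, and it has an $R$-section on its other side.*
3. *If two adjacent short sections have end trips $(a,b)$ and $(b,a')$, then $S(a,a')>1$.*
4. *If three consecutive $U$-sections are short, long and short, with end trips $(a,b)$, $(b,b')$ and $(b',a')$, then some trip $t$ with $b<t<b'$ satisfies $S(a,t)>1$ and $S(t,b')>1$.*

*Proof.* See Appendix A. ☐

## 3.3 Price of a minimal splice

We must show that a minimal splice has total price at most $\rho_k\sum_t c(\lambda_t)$. This inequality is unchanged when $f$ and $c$ are multiplied by separate positive constants. In the next two lemmas we therefore scale them so that $f(1)=1$ and $\rho_k=1$.

For trips $a\le b$, define the *budget*
$$W(a,b)=\sum_{t=a}^b c(\lambda_t)-\frac{c(\lambda_a)+c(\lambda_b)}2 .$$
Budgets are additive: $W(a,b)+W(b,b')=W(a,b')$. Moreover, $W(a,b)\ge E(\lambda_a,\lambda_b;S(a,b))$ when $a<b$. The first lemma is used to pay for the $U$-sections, and the second for the $R$-sections.

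**Lemma 3.4.** *Let $x,y\in[0,1]$ and $s\ge x+y$, and write $E=E(x,y;s)$.*

1. *If $s\ge1$, then $E\ge s$.*
2. *If $s\le1$, then $E+f(x)/2+f(y)/2\ge f(s)$.*
3. *If $s\le1$ and $y\ge1/2$, then $E+f(x)/2\ge f(s)$.*
4. *If $k=1$, $s\ge1$ and $y\le1/2$, then $E\ge s+f(y)/2$.*
5. *If $k=1$, $s\le1$ and $y\le1/2$, then $E+f(x)/2\ge f(s)+f(y)\left(\frac12-\frac{1-s}{1-y}\right)$.*

*Proof.* See Appendix A. ☐

**Lemma 3.5.** *Every $R$-section $[i,j]$ of a minimal splice satisfies*
$$W(\tau(i),\tau(j))\ge k(j-i)+1+\frac{f(\lambda_{\tau(i)})+f(\lambda_{\tau(j)})}2 .$$

*Proof.* See Appendix A. ☐

Returning to the original units, we obtain the upper bound.

**Proposition 3.1.** *Under (H1)–(H3), every instance for which the FRVCP-$k$ is feasible satisfies*
$$z_k\le\rho_k\big(z^*+T^-(1)\big).$$

*Proof.* See Appendix A. ☐

The additive term accounts for the free initial charge. It vanishes for distance minimization.

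# 4 Instances attaining the bound

Each vector $g$ in (1) describes a road. Its entries give the lengths of the stretches without CSs, and fast CSs are densely placed between these stretches. The road is cheap to drive but requires $k+1$ stops. A bypass with $m\le k$ slow CSs keeps the restricted problem feasible. However, it requires a full battery for every trip and forces a detour at both ends. Repeating this arrangement gives the following result.

**Lemma 4.1.** *Fix $\theta,T^-,T^+$, integers $1\le m\le k$, a vector $g\in P_k$ and $\varepsilon>0$. There are instances satisfying (H1)–(H3), with the shortest-path metric of a planar network, such that the FRVCP-$m$ is feasible, $z^*$ is arbitrarily large, and*
$$\frac{z_k}{z^*}\ge\frac{mf(1)}{D(g)}-\varepsilon .$$
*If $T^-=T^+$ or $m=k\le2$, they can be chosen so that*
$$\frac{z_k}{z^*}\ge\frac{(m+1)f(1)+\frac12\big(f(g_0)+f(g_{k+1})\big)}{D(g)}-\varepsilon.\tag{2}$$
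*For $m=k=1$, inequality (2) can also be achieved in the Euclidean plane.*

*Proof.* See Appendix B. ☐

**Proposition 4.1.** *Fix $\theta,T^-,T^+$ and $k$. Consider all instances satisfying (H1)–(H3) for which the FRVCP-$k$ is feasible.*

1. *If $k\le2$ or $T^-=T^+$, their asymptotic ratio is exactly $\rho_k$. For $k=1$, this remains true when the instances are restricted to the Euclidean plane.*
2. *In all other cases, the asymptotic ratio lies between $\frac{k}{k+2}\rho_k$ and $\rho_k$.*

*Proof.* Apply Proposition 3.1, and Lemma 4.1 with $m=k$ and a maximizer of (1). For the second statement, note that the numerator in (1) is at most $(k+2)f(1)$. ☐

# 5 A single linear technology

Suppose that every CS has $T_u(x)=\sigma x$ for a common $\sigma\ge0$. We can then also determine the effect of allowing more stops than feasibility requires. For $1\le m\le k$, let
$$\rho_{m,k}=1+\frac{2\max\{0,\;m+1-\lfloor k/2\rfloor\}}{k+1}.$$

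**Proposition 5.1.** *Assume (H1), (H2) and a single linear technology, and let $1\le m\le k$. Every instance for which the FRVCP-$m$ is feasible satisfies*
$$z_k\le\rho_{m,k}(z^*+\sigma),$$
*and the asymptotic ratio of these instances is exactly $\rho_{m,k}$. Moreover, $z_k=z^*$ holds for all of them if and only if $k\ge2m+2$.*

*Proof.* See Appendix A. ☐

# 6 Values of the ratios and role of the assumptions

## 6.1 Values of the ratios

Table 1 lists the first ratios for a single linear technology. The diagonal entry is $2+2/(k+1)$ for odd $k$ and $2+1/(k+1)$ for even $k$. The diagonal is not monotone, which is possible because the class of feasible instances grows with $m$.

Table 1: Asymptotic ratio $\rho_{m,k}$ when $m$ stops per leg suffice for feasibility and $k$ are allowed

| $m\backslash k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| 1 | 3 | 5/3 | 3/2 | 1 | 1 | 1 | 1 | 1 |
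| 2 | | 7/3 | 2 | 7/5 | 4/3 | 1 | 1 | 1 |
| 3 | | | 5/2 | 9/5 | 5/3 | 9/7 | 5/4 | 1 |

For two linear technologies, (1) gives $\rho_k=\rho_{k,k}f(1)/c(1)$. For example, an EV that draws 5 kW while driving and uses 11 kW and 44 kW chargers has $\rho_1=192/49\approx3.92$.

For $k=1$, the quotient in (1) at $(g_0,g_1,g_2)$ lies between its values at $(g_0,g_1,g_0)$ and $(g_2,g_1,g_2)$. Hence
$$\rho_1=\max_{x,y\ge0,\ x+y\le1}\ \frac{2f(1)+f(y)}{c(x)+c(y)+2\kappa(1-x-y)}.$$
Nonlinearity alone can push this value above 3. Take $\theta=1$ and a single function $T$ with slope $1/5$ up to an SoC of $0.8$ and slope 1 afterwards. The point $(x,y)=(0.2,0.8)$ gives $46/15$.

## 6.2 Role of the assumptions

Neither symmetry nor proportionality can simply be dropped.

**Proposition 6.1.** *For $k=1$, the asymptotic ratio is infinite if either the symmetry in (H1) or assumption (H2) is removed. This holds even when time and energy both satisfy the triangle inequality.*

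*Proof.* See Appendix C. ☐

# 7 Conclusions

Under (H1)–(H3), we have determined the asymptotic worst-case saving from removing a limit of one or two consecutive stops on a fixed route that is feasible under the limit. We have done the same for every limit when there is a single technology. The worst case is far above the savings observed by Froger et al. (2019). Our instances use long routes on which several trips exhaust the battery exactly, so they do not describe typical performance.

For a single linear technology, the results also give a safe way to limit the number of stops: once a route has a feasible $m$-plan, a limit of $2m+2$ loses nothing. The exact ratio for $k\ge3$ with several technologies remains open.

# A Proofs

⋆ *Proof of Lemma 2.1.* At each stop, charge only as far as is needed for the next trip. If that trip has length $\ell$, this takes time at most $T_u(\ell)\le T^+(\ell)$. Both upper bounds follow.

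For the lower bound, let $q_t$ be the SoC at the start of trip $t$. By (H3), replacing each $T_u$ by $T^-$ does not increase the charging time. Regrouping the resulting terms by trips shows that the charging time is at least
$$\sum_t\big(T^-(q_t)-T^-(q_t-\ell_t)\big)-T^-(1)\ \ge\ \sum_tT^-(\ell_t)-T^-(1),$$
where the inequality is superadditivity. The same regrouping with $T^+$ proves the last statement. ☐

⋆ *Proof of Lemma 3.1.* In each of $U$ and $R$, a cut $i$ divides the trip containing it into two parts. Let $r_i$ be the smallest of these four lengths, and set $r_0=r_n=0$. Travel each section with its retained stops. At each cut $i$, insert a round trip to a fictitious CS at distance $r_i$.

In a $U$-section $[i,j]$, omitting stops does not increase consumption. Also, $r_i$ and $r_j$ are at most the parts of trips $\tau(i)$ and $\tau(j)$ that lie before $i$ and after $j$, respectively. Each new trip is therefore no longer than its group. The same comparison with $R$ shows that the $\nu+1$ trips of an $R$-section have length at most 1.

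It remains to remove the fictitious CSs. For each cut $i$, fix a part of length $r_i$. Its other end is the departure from the depot, the return to the depot, or a real CS.

In the first case, $r_i$ is the consumption of the route from node $0$ to node $i$ without stops. Take the last cut of this kind, if any, and delete its fictitious stop and all earlier stops. The new first trip is as long as the trip that left this fictitious CS. Symmetrically, take the first remaining cut of the second kind, and delete its fictitious stop and all later stops.

Every remaining cut $i$ has a real CS within distance $r_i$, in both directions by symmetry. Use this CS for the round trip. Then skip one of the two visits to $i$, so that the stop falls on the leg to which $i$ is assigned. By the triangle inequality, no trip becomes longer. ☐

⋆ *Proof of Lemma 3.2.* We group the trips as the Next Fit rule does in bin packing (Johnson, 1973). Set $t_0=\tau(i)$. As long as possible, let $t_l$ be the first trip $t\le\tau(j)$ with $S(t_{l-1},t)>1$. Suppose that this gives $t_1<\dots<t_\nu$. If $\nu\ge N$, replace $t_N$ by $\tau(j)$, and the lemma follows.

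Assume that $\nu\le k(j-i)$, and mark stops $t_1-1,\dots,t_\nu-1$. They divide trips $\tau(i),\dots,\tau(j)$ into groups of length at most 1. Any subinterval $[i',j']$ of $[i,j]$ is therefore a valid $U$-section when its marked stops are retained. We find one that has load at most $k$ on every leg after receiving its new cuts. The existing cuts at $i$ and $j$, if any, are assigned outside $[i,j]$.

Call a leg of $[i,j]$ overloaded if it has more than $k$ marked stops. A leg with $d\le k$ marked stops has $k-d$ free slots. Let $u$ be the number of overloaded legs. If $u=0$, take $[i,j]$ itself.

Otherwise there are at least $u$ free slots, because $\nu\le k(j-i)$. The overloaded legs separate the others into $u+1$ possibly empty runs, of which $u-1$ are interior. Hence one of the following cases occurs.

- The first run has a free slot, on leg $l$. Take $[i,l]$ and assign cut $l$ to that slot.
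- The last run has a free slot. This case is symmetric.
- An interior run has two free slots, on legs $l\le l'$. Take $[l-1,l']$ and assign its two cuts to these slots.

Making the chosen interval a $U$-section gives an admissible splice with fewer legs in $R$-sections. This contradicts minimality. ☐

⋆ *Proof of Lemma 3.3.* Let cut $i$ separate two $U$-sections, and let $b=\tau(i)$. If stop $b-1$ or stop $b$ lies in their union, then adding it to the retained stops makes the union a valid $U$-section. Indeed, trip $b$ is then counted in only one of the two groups that contained it. In each part below, failure of the statement would allow a cut to be removed.

1. If the leg assigned to $i$ has a stop of $U$, then it contains stop $b-1$ or stop $b$. That stop can replace the cut without increasing the load.

2. By symmetry, let the short section be $[i',i]$. If $\tau(i')=b$, the cut can be removed without adding a stop. Otherwise stop $b-1$ lies on a leg of $[i',i]$. After cut $i$ is removed, this leg carries at most cut $i'$. Stop $b-1$ can therefore be added, unless $k=1$ and cut $i'$ is assigned to that leg. In that case, part 1 shows that $i'$ borders an $R$-section.

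3. If $S(a,a')\le1$, the union is a $U$-section without retained stops.

4. Let $t$ be the first trip with $S(a,t)>1$. Since the first section is short and the second is long, $b<t\le b'$. Stop $t-1$ lies on a leg of the long section, and by part 1 no cut is assigned to this leg. If $S(t,b')\le1$, the first two sections can be merged while retaining only this stop. Hence $S(t,b')>1$, which also implies $t<b'$. ☐

⋆ *Proof of Lemma 3.4.* Constant vectors in (1) give
$$c(\mu)+\kappa(1-2\mu)\ge1\qquad\text{for }0\le\mu\le1/2.\tag{3}$$
In particular, $\kappa\ge1$ and $c(1/2)\ge1$. By convexity, on $[1/2,1]$ the function $c$ has slope at least 2 and satisfies $c(\mu)\ge2\mu$. From now on let $\mu=(x+y)/2$.

**Part 1.** Convexity gives $E\ge c(\mu)+\kappa(s-2\mu)$. If $\mu\le1/2$, this is at least $1+\kappa(s-1)\ge s$ by (3). Otherwise it is at least $2\mu+(s-2\mu)=s$.

**Part 2.** Let $\omega=(s-\mu)/(1-\mu)\in[0,1]$. We have $E=X+\kappa(s-\mu)$, where $X=(c(x)+c(y))/2-\kappa\mu\ge0$. Also, $s=\omega+(1-\omega)\mu$. Therefore
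$$E\ge\omega E(x,y;1),\qquad f(s)\le\omega+(1-\omega)\frac{f(x)+f(y)}2.\tag{4}$$
The claim follows because $E(x,y;1)\ge1$.

**Part 3.** Since $E$ is affine in $s$ and $f$ is convex, it suffices to check $s=1$ and $s=x+y$. Part 1 covers $s=1$, so let $s=x+y<1$. Then $x<1/2\le y$.

Multiplying (3) at $x$ by $x$, and using $\kappa x\le c(x)$, gives $c(x)\ge x/(1-x)$. Write $1/2=\alpha x+(1-\alpha)y$, where $0\le\alpha\le1/2$ because $x+y\le1$. Since $\alpha c(x)+(1-\alpha)c(y)\ge c(1/2)\ge1$,
$$(1-\alpha)\big(c(x)+c(y)\big)\ge1+\frac{(1-2\alpha)x}{1-x}=\frac{2(1-\alpha)y}{1-x}.$$
Thus $E\ge q$, where $q=y/(1-x)\in[1/2,1]$. Finally, $s=q+(1-q)x$, so $f(s)\le q+f(x)/2$.

**Part 4.** For $k=1$, the vectors $(x,y,x)$ and $(y,x,y)$ in (1) give
$$E(x,y;1)\ge1+\tfrac12f(\max\{x,y\})\qquad\text{whenever }x+y\le1.\tag{5}$$
If $x+y\le1$, the claim follows from (5) and $\kappa\ge1$. Otherwise $x>1-y\ge1/2$. The slope bound on $c$ and (5) then give
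$$E\ge E(1-y,y;1)+(x+y-1)+(s-x-y)\ge s+f(y)/2.$$

**Part 5.** Let $G=E+f(x)/2-f(s)$. By (4) and (5),
$$2G\ge\omega f(\max\{x,y\})+\omega f(x)-(1-\omega)f(y).$$
We must show that $G\ge f(y)\big(\frac{s-y}{1-y}-\frac12\big)$. This is immediate if $y=0$.

If $x\le y$, then $G\ge f(y)(\omega-1/2)$, and $\omega\ge(s-y)/(1-y)$ because $\mu\le y$.

If $x>y>0$, then $f(x)\ge(x/y)f(y)$, so $G\ge f(y)(\omega x/y-1/2)$. Let $d=s-x-y\ge0$. Since $\mu\ge y$,
$$\frac{\omega x}y\ge\frac{(\mu+d)x}{(1-y)y}\ge\frac{x+d}{1-y}=\frac{s-y}{1-y}.\qquad ☐$$

⋆ *Proof of Lemma 3.5.* Take the trips given by Lemma 3.2, and let $g_l=\lambda_{t_l}$. Then
$$W(\tau(i),\tau(j))\ge\sum_{l=1}^N\left(\frac{c(g_{l-1})+c(g_l)}2+\kappa\max\{0,1-g_{l-1}-g_l\}\right).$$
For $l=1,\dots,N-1$ in turn, replace $g_l$ by $\min\{g_l,1-g_{l-1},1-g_{l+1}\}$. A decrease by $\eta>0$ lowers $c(g_l)$ by at least $\kappa\eta$. One of the two adjacent maxima stays at zero, and the other rises by at most $\eta$. Hence the sum does not increase.

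The entries $g_0$ and $g_N$ are unchanged. Since $N\ge2$, we now have $g_{l-1}+g_l\le1$ for every $l$. It remains to prove that
$$\sum_{l=1}^NE(g_{l-1},g_l;1)\ge N+\frac{f(g_0)+f(g_N)}2.\tag{6}$$

**Case 1: $k$ is odd.** Let $q=(k+1)/2$. Applying (1) to $(g_0,\dots,g_{q-1},g_q,g_{q-1},\dots,g_0)$ shows that the first $q$ terms sum to at least $q+f(g_0)/2$. Likewise, the last $q$ terms sum to at least $q+f(g_N)/2$. These sets of terms are disjoint because $N\ge2q$. Every other term is at least 1 by Lemma 3.4(1).

**Case 2: $k$ is even.** Then $N-(k+1)$ is even. If it is zero, (6) follows from (1). Otherwise $N\ge5$. Since $(g_0+g_3)+(g_1+g_4)\le2$, we can delete either $(g_1,g_2)$ or $(g_2,g_3)$ while keeping all consecutive sums at most 1.

We have $E(x,y;1)=(\varphi(x)+\varphi(y))/2$, where $\varphi(x)=c(x)+\kappa(1-2x)$. Deleting adjacent interior entries $x,y$ therefore lowers the left side of (6) by $2E(x,y;1)\ge2$. It lowers the right side by exactly 2. Induction on $N$ completes the proof. ☐

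⋆ *Proof of Proposition 3.1.* Use the scaling of §3.3 and a minimal splice. The *balance* of a section $[i,j]$ is $W(\tau(i),\tau(j))$ minus its price. By additivity, the total price is at most $\sum_tc(\lambda_t)$ if the balances sum to at least $-(c(\lambda_1)+c(\lambda_p))/2$.

Let $\gamma_i=f(\lambda_{\tau(i)})/2$. Since $c(x)\ge\kappa x\ge x\ge f(x)$, it suffices to show that the balances sum to at least $-\gamma_0-\gamma_n$. By Lemma 3.5, an $R$-section $[i,j]$ has balance at least $\gamma_i+\gamma_j$. We therefore only need the following claim.

*A maximal run of $U$-sections from node $i$ to node $j$ has total balance at least $-\gamma_i-\gamma_j$.*

A long section has distinct end trips, so its balance is nonnegative by Lemma 3.4(1). If the run is a single short section, the claim holds with equality when its end trips coincide, and follows from Lemma 3.4(2) otherwise.

It remains to consider a run of at least two sections that contains a short one. By Lemma 3.3(2), $k=1$, and every short section is at an end of the run and has distinct end trips. Add to the balance of each short section the amount $\gamma_i$ or $\gamma_j$ at its outer end. We show that the adjusted balances have a nonnegative sum.

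Let $h$ be the length of the inner end trip of a short section. If $h>1/2$, its adjusted balance is nonnegative by Lemma 3.4(3). If $h\le1/2$, call the section *deficient*. Its adjusted balance is at least $-f(h)/2$ by Lemma 3.4(2). Each deficient section falls into one of three cases.

**Case 1: its neighbor in the run is short.** Both sections have the same inner end trip. By Lemma 3.3(3), their spans satisfy $s+s'>1+h$. By Lemma 3.4(5), their adjusted balances sum to at least
$$f(h)\left(1-\frac{2-s-s'}{1-h}\right)\ge0.$$

**Case 2: its neighbor is long and has no other deficient neighbor.** The long section has balance at least $f(h)/2$ by Lemma 3.4(4), which covers the deficit.

**Case 3: a long section lies between two deficient sections.** Take $a<b<t<b'$ as in Lemma 3.3(4). Let
$$H=\max\{\lambda_b,\lambda_t\},\qquad s_1=S(a,t),\qquad s_2=S(t,b')+H-\lambda_t.$$
Then $s_1,s_2>1$, $s_1\ge\lambda_a+H$, $s_2\ge H+\lambda_{b'}$, and $s_1+s_2=S(a,b')+H$.

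In $W(a,b')$, apply $c(x)\ge\kappa x$ to every interior trip except one of length $H$. Parts 1 and 4 of Lemma 3.4 give
$$W(a,b')\ge E(\lambda_a,H;s_1)+E(H,\lambda_{b'};s_2)\ge S(a,b')+H+f(\lambda_{b'})/2.$$
The first two sections have total price at most $S(a,b)+S(b,b')\le S(a,b')+H$. Their total balance is thus at least $f(\lambda_{b'})/2$, which covers the deficit of the third section.

This proves the claim. In the original units, we have shown that $z_k\le\rho_k\sum_tc(\lambda_t)$ for every feasible plan $U$. Lemma 2.1 completes the proof. ☐

⋆ *Proof of Proposition 5.1.* Here $f(x)=c(x)=\kappa x$, with $\kappa=\theta+\sigma$. The quotient in (2) equals
$$1+\frac{m-k+\sum_{l=0}^{k+1}g_l}{D(g)/\kappa}.$$
On $P_k$ we have $\sum_lg_l\le k+1-\lfloor k/2\rfloor$ and $D(g)/\kappa\ge(k+1)/2$. Both are equalities for $g=(1,0,1,0,\dots)$. Lemma 4.1 and $z_k\ge z^*$ therefore give the lower bound $\rho_{m,k}$. The same calculation gives $\rho_k=\rho_{k,k}$, so Proposition 3.1 proves the upper bound when $m=k$.

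Now let $m<k$. Take a feasible $m$-plan $R$ and any feasible plan $U$. While two consecutive trips of $U$ have total length at most 1, delete the stop between them. This does not lengthen $U$. Let $L$ be its final length. Summing $\lambda_t+\lambda_{t+1}>1$ over all stops shows that $U$ has at most $2L$ stops.

Consider the maximal runs of legs on each of which $U$ has at least $k$ stops. Call a run *heavy* if one of its legs has more than $k$. Make each heavy run $[i,j]$ an $R$-section, and retain all stops of $U$ elsewhere. Assign cut $i$ to leg $i+1$ and cut $j$ to leg $j+1$, omitting cuts at the depot. The first of these legs retains at most $m<k$ stops, and the second at most $k-1$. Lemma 3.1 thus gives a feasible $k$-plan.

Consider a heavy run with $q$ legs and $\nu\ge kq+1$ stops of $U$. The $\nu-1$ trips between these stops have total length at least $\lfloor kq/2\rfloor$. In the list of Lemma 3.1 they are replaced by at most $mq+1$ ones. Every other trip of $U$ belongs to at most one group.

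Let $\Delta=\max\{0,m+1-\lfloor k/2\rfloor\}$. The run increases the length by at most
$$mq+1-\lfloor kq/2\rfloor\ \le\ \Delta+(q-1)(m-k/2)\ \le\ \Delta+(q-1)\frac{k\Delta}{k+1}\ \le\ \frac{\Delta\nu}{k+1}.$$
The middle inequality uses $\Delta\ge m-k/2+1$ and $m-k/2\le k$. Summing over the heavy runs bounds the new length by $L+2L\Delta/(k+1)=\rho_{m,k}L$. Lemma 2.1 now gives the upper bound.

Finally, a feasible plan of length $L$ has duration $\theta L+\sigma\max\{0,L-1\}$, which increases with $L$. If $k\ge2m+2$, then $\Delta=0$ and hence $z_k=z^*$. If $k\le2m+1$, then $\rho_{m,k}>1$, so some instance has $z_k>z^*$. ☐

# B Construction of the worst-case instances

This appendix proves Lemma 4.1. By continuity, we may assume that $g_l>0$ and $g_{l-1}+g_l<1$ for all $l$. Let $\delta>0$ be small, and let $M$ be a large integer.

**The network.** A *block* is a road between two customers $v$ and $v'$. It consists of $k+2$ *gaps* alternating with $k+1$ *dense stretches*.

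- The gaps have lengths $g_0/2,\ g_1,\dots,g_k,\ g_{k+1}/2$, and contain no CS in their interior.
- Dense stretch $l$ has length $1+2\delta-g_{l-1}-g_l$. It has fast CSs, with technology $T^-$, at both ends and in between. Their spacing lies within the first linear piece of $c$.

Set $r_v=g_0/2-\delta$ and $r_{v'}=g_{k+1}/2-\delta$. Both lie in $(0,1/2)$. Attach slow CSs $w_v$ and $w_{v'}$, with technology $T^+$, to $v$ and $v'$ by edges of lengths $r_v$ and $r_{v'}$. Add a *bypass* $v,s_1,\dots,s_m,v'$ through $m$ further slow CSs. Its end edges have lengths $1-r_v$ and $1-r_{v'}$, and its other edges have length 1.

```
         s_1 ----- s_2 ----- ... ----- s_m
        /                                 \
 ... - v ---- FFFF ---- ... ---- FFFF ---- v' - ...
       |                                   |
      w_v                                 w_v'
```

Figure 1: One block. Each group of letters F is a dense stretch.

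Chain $2M$ blocks, reversing every second one. Join consecutive blocks by a *junction* of length $2\delta$. Both ends of a junction then correspond to the same entry $h\in\{g_0,g_{k+1}\}$. If $m=1$, put an additional customer in the middle of each junction. Join the depot to both ends of the chain by edges of length $1/2$.

This network is planar, and $e$ is its shortest-path metric. The route visits the customers in their order along the chain. Every block end $v$ has the following property:

(P) The depot and all CSs other than $w_v$ are at distance greater than $r_v$ from $v$.

**Two feasible plans.** Use the bypass on each block leg, and visit $w_v$ and $w_{v'}$ on the preceding and following legs. This is a feasible $m$-plan.

Alternatively, follow the roads and stop at every fast CS. A trip across a junction has length at most $h+2\delta\le1$. By Lemma 2.1,
$$z^*\le2M\big(D(g)+O(\delta)\big)+O(1),\tag{7}$$
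where the implied constants do not depend on $M$ or $\delta$.

**Every $k$-plan uses every bypass.** Expand a feasible $k$-plan into a walk in the network. By (P), whenever the walk is at a block end $v$, its SoC lies in $[r_v,1-r_v]$. The value $1-r_v$ is possible only immediately after a stop at $w_v$. With the value $r_v$, the walk must proceed directly to a stop at $w_v$.

The part of the walk that serves a block leg $(v,v')$ contains a subwalk from $v$ to $v'$ with no intermediate visit to either. This subwalk lies on the road, on the bypass, or in the rest of the network.

The last option crosses all $2M-1$ junctions. It is impossible for large $M$, since a leg with at most $k$ stops has length at most $k+1$.

Suppose that the subwalk lies on the road. Crossing dense stretch $l$ and both adjacent gaps without a stop requires a trip of length at least $1+\delta$. Here an end gap, together with the distance from its block end to the nearest CS, contributes $g_0-\delta$ or $g_{k+1}-\delta$. Each of the $k+1$ dense stretches therefore needs a stop, which is also impossible.

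The subwalk thus lies on the bypass. It must leave $v$ with SoC $1-r_v$, and it reaches $v'$ with SoC $r_{v'}$. It is therefore preceded by a stop at $w_v$ and followed by a stop at $w_{v'}$. Call the part of the walk between these two stops a *passage*.

Along a passage, consecutive CSs in $w_v,s_1,\dots,s_m,w_{v'}$ are at distance 1. Hence the passage stops at all of them, uses only slow CSs, and contains at least $m+1$ trips of length 1. By Lemma 2.1, it takes time at least $(m+1)f(1)-T^+(1)\ge mf(1)$. The passages do not overlap, so
$$z_k\ge2Mmf(1).\tag{8}$$

**The sharper bound.** Between two consecutive passages, some trip goes from $w_{v'}$ to a different CS. By (P), its length is at least $2r_{v'}=h-2\delta$.

If $T^-=T^+$, all stops use $T^+$. If $m=k\le2$, each block leg is filled by its bypass stops. Each junction then has room for exactly two stops, which are the end of one passage and the start of the next. In both cases, every stop from the first passage to the last uses $T^+$. Lemma 2.1 gives
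$$z_k\ge2M\left((m+1)f(1)+\frac{f(g_0-2\delta)+f(g_{k+1}-2\delta)}2\right)-O(1).\tag{9}$$

Divide (8) or (9) by (7), choosing $\delta$ small and then $M$ large. This gives both inequalities of the lemma. Since $z_k$ tends to infinity with $M$, so does $z^*$ by Proposition 3.1.

**The Euclidean case.** Let $m=k=1$. Lay the roads and junctions along a line, with the depot at distance $1/2$ before the first block. The route runs to the far end and returns through a second set of customers at the same positions. Place each $w_v$ on the line, inside its own block, at distance $r_v$ from $v$.

A block has length $2+4\delta-g_1-(g_0+g_2)/2$. This exceeds 1, and it is less than $2-r_v-r_{v'}$ when $2\delta<g_1$. We can therefore place $s_1$ at distances $1-r_v$ and $1-r_{v'}$ from $v$ and $v'$. Since $vv'$ is the longest side of the resulting triangle, $s_1$ projects onto the line between $v$ and $v'$. It follows that $s_1$ is farther than $1/2$ from every block end, so (P) still holds.

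Leg $(v,v')$ needs a stop within distance $1-r_v$ of $v$ and $1-r_{v'}$ of $v'$. The points of the line with this property lie strictly inside the middle gap. The bypass CS of any other block is farther than 1 from $v$ or from $v'$. The stop must therefore be $s_1$, and the stops at $w_v$ and $w_{v'}$ are forced as before. Bounds (7) and (9) hold with $4M$ in place of $2M$, which proves (2). ☐

# C Examples with an unbounded ratio

This appendix proves Proposition 6.1.

**Asymmetric consumption.** Take a depot $0$, customers $1,\dots,N$ visited in this order, and two CSs $s$ and $u$. Let $\eta=1/(2N)$. Let $e$ be the shortest-path distance in the digraph of Table 2, and let $t=\theta e$.

Table 2: Arcs of the asymmetric example, where $i$ ranges over the customers

| Arcs | Length |
|---|---|
| $(0,s)$, $(s,0)$, $(s,u)$ | $1$ |
| $(s,i)$ | $1-\eta$ |
| $(u,i)$ | $1/2$ |
| $(i,s)$, and $(i,i+1)$ for $i<N$ | $\eta$ |

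The plan $(0,s,u,1,\dots,N,s,0)$ has four trips of length 1, so $z^*\le4f(1)$.

A 1-plan cannot use $u$, because the distance to $u$ from the depot or any customer exceeds 1. It must therefore stop at $s$ on the first leg, and it reaches customer 1 with SoC at most $\eta$. With this SoC, driving directly to the next customer would strand the EV. By induction, every leg must stop at $s$. This plan is feasible and has length $N+2$. Hence $z_1\ge\theta(N+2)$, while $z^*$ stays bounded.

**Time not proportional to energy.** Fix an instance of Appendix B with $m=k=1$, and choose one bypass CS. Add a constant $K$ to the driving time between this CS and every other location. Driving time remains symmetric and satisfies the triangle inequality. Every feasible 1-plan visits the chosen CS, so $z_1\ge2K$. The plan along the roads avoids it, so $z^*$ stays bounded as $K$ grows. ☐
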